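\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Speed Limit of UAV Collision Avoidance Among Thin Separated Obstacles, With and Without a Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switched collision avoidance laws for unmanned aerial vehicles (UAVs) see only nearby obstacles and must respect a dwell-time. We ask how much guaranteed speed they lose against a planner with a complete map. The UAV is a double integrator with acceleration at most $a$. The obstacles are static balls of radius $r_m$ with centers at least $D$ apart, where $r_m$ is a sufficiently small fraction of $D$ and of the detection radius. We construct a planar obstacle field in which no forever collision-free trajectory ever exceeds a constant times $\sqrt{aD^3}/r_m$, whatever its route. Conversely, a switched law with dwell-time $\sqrt{D/a}$ that detects all obstacles within distance $D^2/r_m$ attains a constant fraction of this speed on long flights in every planar field. Hence a map improves the worst case only by a constant factor. More generally, we determine up to constants the optimal worst-case travel time of deterministic controllers to distant targets, for every dwell-time and every such detection radius. This extends to dimension $n\geq3$, except for a gap of $\sqrt{\log(D/r_m)}$ when the detection radius exceeds the mean free path.
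\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{UAV} flying among trees or poles has to reach its target without collision and without undue delay. On small platforms, it must do so with limited thrust, a short sensor range and few decisions per second. A designer therefore needs to know which of these resources limits the flight, and when adding more of one stops paying off.

Archila, Vande Wouwer and Schiffer \cite{archila} proposed an inexpensive architecture based on multiple artificial potential functions (MAPOFs). A double integrator among separated obstacles is attracted to the target or to virtual positions, or is repelled from an obstacle. A dwell-time \cite{morse} prevents chattering. Their analysis bounds the trajectories, but it gives no travel time and does not keep the UAV out of the security regions. They point out that the dwell-time conflicts with a small detection radius, and they leave convergence and robustness open. Safety and convergence are known for hybrid laws with first-order dynamics \cite{sawant}, where inertia plays no role.

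Three kinds of results concern the achievable speed. Planners that keep a braking maneuver inside known free space \cite{faster} avoid inevitable collision states \cite{fraichard}. With acceleration bound $a$ and detection radius $r_d$, this restricts them to speed $\sqrt{2ar_d}$ in unexplored terrain. The analysis of one evasive maneuver around an obstacle of radius $r_m$ gives a speed of order $r_d\sqrt{a/r_m}$ \cite{falanga}, and sufficient conditions involving the obstacle spacing appear in \cite{cole}. Finally, Karaman and Frazzoli \cite{karaman} showed that ergodic random forests have a critical speed, even for a planner that knows every tree. Quantitative results exist for Poisson forests \cite{karaman,choudhury,varshney}, in which obstacles may cluster. None of these results determines the speed that can be guaranteed in every field of obstacles with spacing $D$.

The closest geometric work is on dense forests, which block all long straight segments \cite{solomon,alon,adiceam}. With spacing $D$ in $\R^n$, the blocked length is at least of the order of the mean free path $\Lambda=D(D/r_m)^{n-1}$. Blocking segments directly stops only those trajectories that bend by less than $r_m$ over this length. The resulting speed bound is at best of order $\Lambda\sqrt{a/r_m}$. We show that the true worst-case limit is smaller by a factor of about $\sqrt{D/r_m}$.

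Throughout, obstacles are static and $r_m$ is small relative to $D$ and $r_d$. The contributions are the following.
\begin{itemize}
\item We prove a speed limit that no map and no detour can overcome. In a suitable field, every state faster than a constant times $\Lambda\sqrt{a/D}$ is an inevitable collision state (Theorem~\ref{th:map}). For $n\geq3$, the bound has an extra factor $\sqrt{\log(D/r_m)}$. In the plane, the largest turning radius that suffices for endless flight in every field is of order $D^3/r_m^2$ (Corollary~\ref{cor:curv}).
\item We design a switched law that is safe, reaches the target and tolerates small errors (Theorem~\ref{th:ctrl}, Corollary~\ref{cor:noise}). It keeps the damped attraction to virtual positions and the dwell-time of \cite{archila}, but its virtual position moves and is selected differently. With $r_d=\Lambda$ and dwell-time $\sqrt{D/a}$, its cruising speed is of order $\Lambda\sqrt{a/D}$.
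\item For distant targets, this law is optimal among deterministic controllers up to constants, for all $r_d$ and all dwell-times (Theorem~\ref{th:law}). The only exception is the factor above, when $n\geq3$ and $r_d>\Lambda$. As in \cite{archila}, detection depends on distance alone. For $n=2$, $D\leq r_d\leq\Lambda$ and endpoints with clearance $D$, occlusion costs at most a factor of order $\log(D/r_m)$ (Corollary~\ref{cor:los}).
\end{itemize}

Section II formulates the problem. Section III describes the control strategy, and Section IV gives its tuning conditions. Section V proves the speed limits. Section VI treats three planar case studies, and Section VII concludes.

\section{Problem Formulation}
Let $n\geq2$. The UAV position $\xi(t)\in\R^n$ obeys
\begin{equation}
\ddot\xi=u,\qquad \|u\|\leq a,\label{eq:sys}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. A \emph{field} is a set $Z\subset\R^n$ of obstacles with pairwise distances at least $D$. A point is \emph{safe} if its distance from $Z$ is at least the security radius $r_m$. A trajectory is safe if $\xi(t)$ is safe for all $t\geq0$.

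The UAV starts at rest at the origin, and the target is $\eta=Le_1$. A field is \emph{admissible} if both points are safe. The UAV \emph{arrives} by time $t_f$ if $\xi(t)=\eta$ for $t\geq t_f$. We call the first coordinate of a point its \emph{abscissa}.

An obstacle is detected when it is closer than $r_d$. A \emph{mode} is any force law that uses no new detections. Formally, a \emph{controller} assigns to every admissible field $Z$ a trajectory $\xi_Z$ of \eqref{eq:sys} and a set of switching instants, subject to three rules.
\begin{itemize}
\item[(C1)] Suppose $Z$ and $Z'$ differ only in obstacles that stay farther than $r_d$ from $\xi_Z$ during $[0,t]$. Then the two trajectories and their switching instants agree on $[0,t]$.
\item[(C2)] If, in addition, neither flight has a switch in $(t,t']$, then the trajectories agree on $[0,t']$.
\item[(C3)] Switching instants are at least $T_D\geq0$ apart.
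\end{itemize}
Memory, computation and route are unrestricted, and switches may be triggered by events. A controller is \emph{valid} if the UAV is safe and arrives in every admissible field. We study
\[
t^\star(L)=\inf_{\text{valid controllers}}\ \sup_{\text{admissible }Z}\ t_f .
\]

The answer is expressed through the lengths
\begin{equation}
\begin{gathered}
\Lambda=D(D/r_m)^{n-1},\qquad \ell=\min\{r_d,\Lambda\},\\
w=r_m\max\{1,\ell/D\}^{\frac1{n-1}},\qquad \bar r=\max\{r_d,D\},
\end{gathered}
\end{equation}
and the speed
\begin{equation}
V=\min\left\{\ell\sqrt{\frac aw},\ \frac{\bar r}{T_D}\right\}.\label{eq:V}
\end{equation}
Here $w$ is the width of the cross-section that the obstacles along a stretch of length $\ell$ can cover. Note that $w\leq D$, with equality for $\ell=\Lambda$.

The symbols $c,C,K,K_0,K_1,\dots$ denote positive constants that depend only on $n$. The values of $c$ and $C$ may change between occurrences. Our standing assumption is that
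\begin{equation}
\min\{D,r_d\}\geq Kr_m\label{eq:thin}
\end{equation}
for a sufficiently large $K$.

\section{Switched Control Strategy}
The UAV follows a virtual position that weaves around the straight route and never brakes for an obstacle. The design parameters are a step length $h>0$, a step duration $T>0$ and an integer $m\geq1$. Put
\[
v=h/T,\quad W=5\sqrt n\,m\,r_m,\quad G=r_m\{-m,\dots,m\}^n .
\]
The points of $G$ have norm at most $W/5$.

\subsection{Design of the virtual position}
Let $P(t)$ be the fastest rest-to-rest motion from $0$ to $L$ that starts at $t=0$ and has speed at most $v$ and acceleration at most $a/2$. Extend it by constants. It is nondecreasing, and its duration satisfies $t_P\leq L/v+3\sqrt{L/a}$. Set
\[
p_k=P((k-1)T),\quad t_k=kT,\quad N=\lceil t_P/T\rceil+2 .
\]
Then $p_k=0$ for $k\leq1$ and $p_k=L$ for $k\geq N-1$.

Given offsets $z_1,\dots,z_{N-1}\in G$, with $z_k=0$ for all other $k$, let $c_k=p_ke_1+z_k$. The virtual position $g$ is the quadratic B-spline \cite{deboor} with these control points. Its $k$-th \emph{arc} is
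\begin{equation}
g(t_k+sT)=\beta_-c_{k-1}+\beta_0c_k+\beta_+c_{k+1},\quad s\in[0,1],
\end{equation}
where $\beta_-=(1-s)^2/2$, $\beta_0=1/2+s-s^2$ and $\beta_+=s^2/2$. The curve $g$ is continuously differentiable, and on arc $k$
\begin{equation}
\ddot g=(c_{k+1}-2c_k+c_{k-1})/T^2 .\label{eq:acc}
\end{equation}

Let $p(t)$ be the same spline formed from the numbers $p_k$, and let $x_k=p(t_k)$. The weights are nonnegative and sum to one, and $0\leq p_{k+1}-p_k\leq h$. Hence
\begin{equation}
0\leq\dot p\leq v,\qquad\|g-pe_1\|\leq W.\label{eq:tube}
\end{equation}

\subsection{Selection of the offsets}
An arc is \emph{blocked} if it contains an unsafe point. A pair $(z_{k-1},z_k)$ is \emph{viable} if arc $k$ is blocked for at most one quarter of the choices $z_{k+1}\in G$. At time $t_k$, the UAV takes as $z_{k+1}$ the first element of $G$, in a fixed order, with the following property.
\begin{itemize}
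\item For $0\leq k\leq N-3$: arc $k$ is not blocked and $(z_k,z_{k+1})$ is viable.
\item For $k=N-2$: none of the arcs $N-2$, $N-1$, $N$ is blocked.
\end{itemize}
This rule is a variant of the method of conditional expectations \cite{erdos}. It keeps many continuations available at every step.

\subsection{Switching function}
An obstacle is \emph{relevant} if it lies within $3W$ of the axis $\R e_1$. The controller keeps a list of relevant obstacles and evaluates the selection rule on this list. An \emph{update} at $t_k$ adds all relevant obstacles whose abscissa is within $3r_d/4$ of $x_k$.

The list is initialized by an update at $t_0$. For $1\leq k\leq N-2$, an update takes place exactly when some unlisted relevant obstacle has abscissa in $(x_{k-1}+r_d/4,\ x_k+r_d/4]$. These later updates are the switching instants.

\subsection{Closed-loop system and error dynamics}
The control law is
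\begin{equation}
u=\ddot g+\frac1{T^2}(g-\xi)+\frac2T(\dot g-\dot\xi).\label{eq:law}
\end{equation}
In every mode, the error $e=\xi-g$ satisfies the exponentially stable equation $\ddot e+2\dot e/T+e/T^2=0$. Since $g(0)=\dot g(0)=0$, the undisturbed trajectory is $\xi=g$. From $t_{N+1}$ on we have $g=\eta$, and \eqref{eq:law} becomes the attraction mode of \cite{archila}.

\section{Tuning Conditions for Safety and Arrival}
With $K_0=4800\sqrt n\,(7/2)^n$, the tuning conditions are
\begin{align}
&m^{n-1}\geq K_0(1+h/D),\label{eq:T1}\\
&W\leq\min\{D,r_d\}/120,\qquad h\leq r_d/32,\label{eq:T2}\\
&T\geq\sqrt{8W/a},\qquad T\geq4hT_D/\bar r.\label{eq:T3}
\end{align}
They are assumed in the next three lemmas. By \eqref{eq:T2}, the abscissae of distinct relevant obstacles differ by at least $D/2$. By \eqref{eq:tube}, an obstacle $\zeta$ can make $g(t)$ unsafe only if
\begin{equation}
\|\zeta-p(t)e_1\|\leq2W.\label{eq:near}
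\end{equation}

\subsection{Existence of a safe offset}
\begin{lemma}\label{lem:count}
Fix $z_{k-1}$ and $z_{k+1}$ of norm at most $W$. Let $G'$ be a translate of $G$ whose points have norm at most $W$. Then arc $k$ is blocked for at most a fraction $1/32$ of the choices $z_k\in G'$.
\end{lemma}
\begin{IEEEproof}
The obstacles that satisfy \eqref{eq:near} during the arc are relevant, and their abscissae lie in an interval of length $h+4W$. There are at most $2(1+h/D)$ of them.

Fix such a $\zeta$. Since $p$ is monotone, \eqref{eq:near} holds on an interval $J$ of values of $s$, on which $p$ varies by at most $4W$. If $\zeta$ blocks the arc, then $z_k$ is within $r_m/\beta_0\leq2r_m$ of the curve
\[
\gamma(s)=\frac{\zeta-pe_1-\beta_-z_{k-1}-\beta_+z_{k+1}}{\beta_0},\quad s\in J.
\]
The numerator has norm at most $3W$ and variation at most $5W$. The function $1/\beta_0$ is at most $2$ and has variation at most $4/3$. Hence $\gamma$ has length at most $14W$.

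The $2r_m$-neighborhood of $\gamma$ is therefore covered by at most $15W/r_m=75\sqrt n\,m$ balls of radius $3r_m$. Each contains at most $7^n$ points of $G'$. The blocked fraction is at most
\[
\frac{2(1+h/D)\cdot75\sqrt n\,m\cdot7^n}{(2m)^n}\leq\frac1{32},
\]
by \eqref{eq:T1}.
\end{IEEEproof}

\begin{lemma}\label{lem:select}
In an admissible field, the selection rule finds an offset at every step.
\end{lemma}
\begin{IEEEproof}
Arc $0$ is the segment from $0$ to $z_1/2$. At most one obstacle $\zeta$ lies within $2W$ of the origin. As the origin is safe, the segment is safe whenever $\zeta^\top z_1\leq0$. Since $G=-G$, arc $0$ is blocked for at most half of the choices $z_1$. In the same way, arc $N$ is blocked for at most half of the choices $z_{N-1}$.

Fix $z_k$. By Lemma~\ref{lem:count}, arc $k+1$ is blocked for at most $1/32$ of the pairs $(z_{k+1},z_{k+2})\in G^2$. By Markov's inequality, $(z_k,z_{k+1})$ fails to be viable for at most $1/8$ of the choices $z_{k+1}$.

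Step $0$ thus excludes at most a fraction $1/2+1/8$ of $G$. Every later step starts from a viable pair. It excludes at most $1/4+1/8$ if $k\leq N-3$, and at most $1/4+1/32+1/2$ if $k=N-2$. All three numbers are less than one.
\end{IEEEproof}

\subsection{Dwell-time}
\begin{lemma}\label{lem:list}
The list uses only detected obstacles and contains all obstacles that affect the current selection. Switching instants are at least $T_D$ apart.
\end{lemma}
\begin{IEEEproof}
An obstacle that triggers or enters an update at $t_k$ is within $3r_d/4+4W<r_d$ of $g(t_k)$, so it is detected. By induction, the list used at $t_k$ contains every relevant obstacle with abscissa in $[-r_d/4,\ x_k+r_d/4]$. Step $k$ inspects at most three arcs. By \eqref{eq:near}, it needs only abscissae in $[x_k-2W,\ x_k+3h+2W]$, and these are covered.

Let $t_j<t_k$ be switches triggered by $\zeta$ and $\zeta'$. Then $\zeta_1<\zeta_1'\leq x_k+r_d/4$. Since $\zeta'$ was not added at $t_j$, we have $\zeta_1'>x_j+3r_d/4$. Moreover,
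\[
\zeta_1'\geq\zeta_1+D/2>x_j-h+r_d/4+D/2 .
\]
Consequently, $x_k-x_j\geq\max\{r_d/2,\ D/2-h\}\geq\bar r/4$. By \eqref{eq:tube} and \eqref{eq:T3}, $t_k-t_j\geq\bar r/(4v)\geq T_D$.
\end{IEEEproof}

\subsection{Tuning criteria}
\begin{theorem}\label{th:ctrl}
Under \eqref{eq:T1}--\eqref{eq:T3}, the law \eqref{eq:law} is a valid controller, and
\[
t_f\leq L/v+3\sqrt{L/a}+4T .
\]
Under \eqref{eq:thin}, these conditions can be met with $v\geq cV$.
\end{theorem}
\begin{IEEEproof}
The offsets depend on the field only through the list, so Lemma~\ref{lem:list} gives (C1)--(C3). It also shows that the rule makes the same choices on the list as on the whole field. By Lemma~\ref{lem:select}, $\xi=g$ is safe. By \eqref{eq:acc}, $\|u\|\leq a/2+4W/T^2\leq a$. The UAV arrives by $t_{N+1}\leq t_P+4T$.

For the last claim, take $h=c_1\ell$ with $c_1\leq1/32$, and the least $m$ that satisfies \eqref{eq:T1}. Then
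\[
W\leq Cr_m\big(1+(h/D)^{\frac1{n-1}}\big)\leq C\big(r_m+c_1^{\frac1{n-1}}w\big),
\]
with $C$ independent of $c_1$. Since $w\leq\min\{D,r_d\}$, condition \eqref{eq:T2} holds for small $c_1$ and large $K$. Also $W\leq Cw$. The least $T$ that satisfies \eqref{eq:T3} now gives $v=h/T\geq cV$.
\end{IEEEproof}

\textbf{Remark 1.} For $D\leq r_d\leq\Lambda$, one may also require $T\geq T_D$ and still have $v\geq cV$. The applied force is then constant on intervals at least as long as the dwell-time.

\subsection{Measurement errors and disturbances}
\begin{corollary}\label{cor:noise}
Let start and target be at least $2r_m$ from all obstacles. Tune the law for $(3r_m/2,D/2,r_d/2,a/2)$ in place of $(r_m,D,r_d,a)$, which still allows $v\geq cV$. Suppose that each obstacle is recorded once, with error at most $r_m/4$. Suppose further that $\ddot\xi=u+u_d$, and that position and velocity are measured with errors $\nu_1$ and $\nu_2$, where
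\[
\|\nu_1\|,\ T\|\nu_2\|,\ T^2\|u_d\|\leq r_m/16 .
\]
Then the flight is safe, $\|u\|\leq a$, and $\|\xi-g\|\leq r_m/4$ for all time.
\end{corollary}
\begin{IEEEproof}
The error equation has zero initial state and an input of norm at most $r_m/(4T^2)$. Its impulse response is $t\exp(-t/T)$. Hence $\|e\|\leq r_m/4$ and $\|\dot e\|\leq r_m/(4T)$. The feedback terms in \eqref{eq:law} thus have norm at most $r_m/T^2\leq a/2$.

An obstacle whose recorded position is within $r_d/2$ of $g$ is within $r_d$ of $\xi$, so it is detected in time. The recorded positions form an admissible field for the modified parameters. By Theorem~\ref{th:ctrl}, $\|\ddot g\|\leq a/2$ and $g$ stays $3r_m/2$ away from them. Thus $\xi$ stays $r_m$ away from the true obstacles.
\end{IEEEproof}

\section{Speed Limits for Arbitrary Controllers}
A row of separated obstacles stops only a UAV that crosses it at a shallow angle, and a planner with a map can try to cross every row steeply. To prevent this, we place the obstacles on slowly undulating sheets. A fast trajectory turns more slowly than the sheets do. It must therefore become tangent to them, and near the tangency it has to cross some of them at a shallow angle.

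\subsection{Preliminary results}
We use two published facts.
\begin{itemize}
\item[(F1)] \emph{Khinchine's flatness theorem} \cite{kannan}. For each $d$ there is a constant $F$ with the following property. If a convex body in $\R^d$ contains no point of $\Z^d$, then for some nonzero $q\in\Z^d$ the function $q^\top x$ varies by at most $F$ on the body.
\item[(F2)] \emph{Dense forests} \cite[Theorem 1.3]{solomon}. There is a set $Y_0\subset\R^n$ with pairwise distances at least $1$ such that, for each $\varepsilon>0$, all sufficiently long segments pass within $\varepsilon$ of $Y_0$.
\end{itemize}
The next lemma supplies the pattern of obstacles within the sheets. Blocking different directions by different lattices is an idea due to Peres, see \cite{adiceam}.

\begin{lemma}\label{lem:lat}
Let $\lambda=K_1D(D/r_m)^{n-2}$ with $K_1\geq1$ large enough. There are rotated copies $Q_0,\dots,Q_{M-1}$ of $D\Z^{n-1}$ with the following property. For every direction there is a $j$ such that all segments of length $\lambda$ in that direction pass within $r_m/8$ of $Q_j$. Here $M=1$ for $n=2$, and $M\leq C\log(D/r_m)$ for $n\geq3$.
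\end{lemma}
\begin{IEEEproof}
For $n=2$, every segment of length $D$ meets $D\Z$. Let $n\geq3$ and scale so that $D=1$.

Call a unit vector $\theta$ bad if some segment of length $\lambda$ and direction $\theta$ stays farther than $r_m/16$ from $\Z^{n-1}$. Applying (F1) to the $r_m/16$-neighborhood of this segment gives a nonzero integer vector $q$ with
\[
\lambda|q^\top\theta|+r_m\|q\|/8\leq F .
\]
A uniformly distributed $\theta$ is therefore bad with probability at most
\[
\sum_{0<\|q\|\leq8F/r_m}\frac{C}{\lambda\|q\|}\leq\frac{C}{\lambda r_m^{n-2}}=\frac C{K_1}\leq\frac12 .
\]

Choose an $r_m/(16\lambda)$-net of the unit sphere with at most $(C\lambda/r_m)^{n-2}$ elements, and rotate the lattice $M$ times, independently and uniformly. A given net direction is bad for all copies with probability at most $2^{-M}$. For some $M\leq C\log(1/r_m)$, the union bound gives an outcome in which this happens for no net direction. Turning a segment of length $\lambda$ into the nearest net direction moves its points by at most $r_m/16$, which proves the claim.
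\end{IEEEproof}

\subsection{The limit with a complete map}
Put $\chi=1$ for $n=2$ and $\chi=\sqrt{\log(D/r_m)}$ for $n\geq3$.

\begin{theorem}\label{th:map}
Let $D\geq Kr_m$. There is a field $Z^\star\subset\R^n$ in which every safe trajectory of \eqref{eq:sys}, from any initial state, satisfies
\begin{equation}
\|\dot\xi(t)\|\leq C\chi\,\Lambda\sqrt{a/D}\qquad\text{for all }t\geq0 .\label{eq:limit}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $\lambda$, $M$ and $Q_j$ from Lemma~\ref{lem:lat}, and set
\[
\alpha=\frac{r_m}{4\lambda},\qquad\rho=\frac{24(M+1)D}{\alpha^2},\qquad B=10\sqrt n\,\rho .
\]
Then $\alpha\leq1/4$ and $3D\leq\rho\leq C\chi^2\Lambda^2/D$.

\emph{Step 1: the sheets.} For each $i\in\{1,\dots,n\}$, fix an index $i'\neq i$. Let $\pi_i:\R^n\to\R^{n-1}$ delete coordinate $i'$, and define
\begin{gather*}
\varphi_i(x)=x_{i'}+2\rho\cos(x_i/\rho),\\
S_i=\bigcup_{j\in\Z}\{x:\ \varphi_i(x)=3Dj,\ \ \pi_ix\in Q_{j\bmod M}\}.
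\end{gather*}
Distinct points of $S_i$ with the same $j$ have projections at least $D$ apart. Points with different $j$ are at least $3D/\sqrt5>D$ apart, because $\varphi_i$ is $\sqrt5$-Lipschitz. Thus $S_i$ is a field.

\emph{Step 2: the field.} Let $Y=(2n+3)B\,Y_0$. By (F2), there is a $K_2$ such that every segment of length $K_2B$ passes within $B/4$ of $Y$. Define
\[
Z^\star=\bigcup_{y\in Y}\bigcup_{i=1}^n\{x\in S_i:\ iB\leq\|x-y\|\leq(i+1)B-D\}.
\]
Distinct shells are at least $D$ apart, so $Z^\star$ is a field.

\emph{Step 3: a fast trajectory crosses a suitable shell.} Fix a time $\bar t$. Let $\mu=|\dot\xi_i(\bar t)|$ be the largest modulus of a velocity component. We show that
\begin{equation}
\mu^2\geq K_3a\rho\label{eq:fast}
\end{equation}
leads to a collision if $K_3\geq100$ is large enough. This proves \eqref{eq:limit}.

Consider the time interval after $\bar t$ in which uniform motion with velocity $\dot\xi(\bar t)$ covers the distance $(K_2+n+2)B$. Its length is at most $C\rho/\mu$. For large $K_3$, the trajectory differs from this uniform motion by at most $B/4$ in position and $\mu/10$ in velocity. In particular,
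\[
0.9\mu\leq|\dot\xi_i|\leq1.1\mu,\quad|\dot\xi_{i'}|\leq1.1\mu,\quad\|\dot\xi\|\leq1.1\sqrt n\,\mu .
\]

The trajectory comes within $B/2$ of some $y\in Y$ and later gets farther than $(n+1)B$ from $y$. Hence there is an interval $I_0$ on which $\|\xi-y\|$ stays in $[iB+D,\ (i+1)B-2D]$ and runs from one end to the other. On $I_0$, the coordinate $\xi_i$ changes by at least
\[
\frac{0.9}{1.1\sqrt n}(B-3D)>2\pi\rho .
\]

\emph{Step 4: forced tangency.} Let $f(t)=\varphi_i(\xi(t))$. On $I_0$,
\begin{gather*}
\dot f=\dot\xi_{i'}-2\dot\xi_i\sin(\xi_i/\rho),\\
|\ddot f|\leq3a+2(1.1\mu)^2/\rho\leq3\mu^2/\rho .
\end{gather*}
The sine takes both values $\pm1$, so $\dot f$ takes every value in $[-0.7\mu,0.7\mu]$. Hence there is a subinterval $I_1$ on which
\begin{equation}
\alpha\mu/2\leq\dot f\leq\alpha\mu,\label{eq:shallow}
\end{equation}
with the two bounds attained at its two ends. Therefore
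\[
\frac34\alpha^2\mu^2=\left|\int_{I_1}2\dot f\ddot f\,dt\right|\leq\frac{6\mu^2}\rho\int_{I_1}\dot f\,dt ,
\]
and $f$ increases on $I_1$ by at least $\alpha^2\rho/8=3D(M+1)$.

Let $I\subset I_1$ be an interval on which the increase is exactly this amount. By \eqref{eq:shallow}, its length is at most $\alpha\rho/(4\mu)$. By \eqref{eq:fast}, the velocity varies on $I$ by at most $\alpha\mu/400$.

\emph{Step 5: collision.} During $I$, the trajectory completely crosses the band $|\varphi_i-3Dj|\leq r_m/4$ for $M$ consecutive integers $j$. By \eqref{eq:shallow}, each crossing lasts at least $r_m/(2\alpha\mu)=2\lambda/\mu$.

Let $\bar v$ be the value of $\pi_i\dot\xi$ at the start of $I$. Since $\pi_i$ retains coordinate $i$, we have $\|\bar v\|\geq0.9\mu$. Among the $M$ integers, choose $j$ such that $Q_{j\bmod M}$ is the lattice that Lemma~\ref{lem:lat} assigns to the direction of $\bar v$.

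Consider the first $\lambda/\|\bar v\|\leq2\lambda/\mu$ time units of this crossing. During them, $\pi_i\xi$ follows a segment of length $\lambda$ in direction $\bar v$, with error at most $\alpha\lambda/200=r_m/800$. So at some instant, $\pi_i\xi$ is within $r_m/7$ of a point $q\in Q_{j\bmod M}$.

Let $\zeta\in S_i$ be given by $\pi_i\zeta=q$ and $\varphi_i(\zeta)=3Dj$. At that instant,
\[
|\xi_{i'}-\zeta_{i'}|\leq|f-3Dj|+2|\xi_i-\zeta_i|\leq r_m/4+2r_m/7 .
\]
Thus $\|\xi-\zeta\|\leq19r_m/28<r_m$. Since $\xi$ lies at depth at least $D$ inside shell $i$ around $y$, the point $\zeta$ belongs to $Z^\star$. The trajectory is not safe.
\end{IEEEproof}

\subsection{Limits due to detection radius and dwell-time}
In this subsection, $L\geq18\bar r$.

\begin{lemma}\label{lem:range}
If $r_d\leq\Lambda$, every valid controller needs time at least $cL\sqrt{w/a}/r_d$ in the empty field.
\end{lemma}
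\begin{IEEEproof}
Call $\bar t$ a record time if $\xi_1(\bar t)=\max_{[0,\bar t]}\xi_1\leq L/2$. We show that $\dot\xi_1(\bar t)\leq r_d\sqrt{72na/w}$ at all record times. This suffices: until the running maximum of $\xi_1$ reaches $L/2$, its derivative is almost everywhere either zero or the value of $\dot\xi_1$ at a record time.

Suppose the bound fails at $\bar t$, and write $\bar v=\dot\xi(\bar t)$. Put $\tau=6r_d/\bar v_1$ and $\omega=a\tau^2$, so that $\omega<w/(2n)$. Take orthonormal coordinates $(\sigma,y)\in\R\times\R^{n-1}$ centered at $\xi(\bar t)$, with the $\sigma$-axis along $\bar v$. Let $\sigma_0=2r_d\|\bar v\|/\bar v_1$.

Since $w\leq r_d$, we have $a\tau\leq\|\bar v\|/2$. Hence every continuation of the flight reaches $\sigma=\sigma_0+r_d$ within time $\tau$. Until then, it is a graph $y(\sigma)$ with
\begin{equation}
\|y\|\leq\omega/2,\qquad\|dy/d\sigma\|\leq2a\tau/\|\bar v\|\leq\omega/(3r_d).\label{eq:graph}
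\end{equation}

Let $m'=\lfloor w/r_m\rfloor$ and $A=m'r_m/n$, so that $\omega<A$. Divide the cube $[-A/2,A/2]^{n-1}$ into $(m')^{n-1}$ cells of side $r_m/n$. Number their centers $y^0,y^1,\dots$ lexicographically, with the first coordinate most significant. Place obstacle $j$ at
\[
\big(\sigma_0+jr_d/(m')^{n-1},\ y^j\big).
\]
As $(m')^{n-1}\leq\max\{1,r_d/D\}$, these obstacles form a field. Their abscissae exceed $\xi_1(\bar t)$ by an amount between $3r_d/2$ and $7r_d/2$. The field is therefore admissible, and by (C1) the flight in it agrees with the original one up to $\bar t$.

Consider this flight. By the intermediate value theorem, there is a $\sigma^*\in[\sigma_0,\sigma_0+r_d]$ with
\[
y_1(\sigma^*)=-A/2+A(\sigma^*-\sigma_0)/r_d .
\]
Take a cell that contains $y(\sigma^*)$. By the lexicographic numbering, its obstacle has $\sigma$-coordinate within $r_d/m'$ of $\sigma^*$. By \eqref{eq:graph}, $y$ changes by at most $r_m/(3n)$ over this distance. The UAV thus passes the obstacle at distance at most $(\sqrt{n-1}/2+1/3)\,r_m/n<r_m$, which contradicts validity.
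\end{IEEEproof}

\begin{lemma}\label{lem:dwell}
Every valid controller needs time at least $LT_D/(6\bar r)$ in some admissible field.
\end{lemma}
\begin{IEEEproof}
Assume $T_D>0$, and let $J=\lfloor L/(3\bar r)\rfloor-1$. Starting from $Z_0=\emptyset$, we build fields $Z_1\subset\dots\subset Z_J$. Stage $j$ adds at most one obstacle, with abscissa $3j\bar r$, so all these fields are admissible.

In the flight through $Z_{j-1}$, let $t$ and $t'$ be the first times at which $\xi_1$ equals $(3j-2)\bar r$ and $3j\bar r$. Let $Z'=Z_{j-1}\cup\{\xi(t')\}$. The new obstacle stays farther than $r_d$ from the UAV during $[0,t]$. If neither flight had a switch in $(t,t']$, then (C2) would give a collision in $Z'$. Let $s_j$ be the earliest switch of either flight in $(t,t']$, and let $Z_j\in\{Z_{j-1},Z'\}$ be a field in which it occurs.

By (C2) and continuity, the two flights agree up to $s_j$. The running maximum of $\xi_1$ at $s_j$ therefore lies in $[(3j-2)\bar r,\ 3j\bar r]$. By (C1), obstacles added at later stages alter neither the flight up to $s_j$ nor this switch. The flight through $Z_J$ thus has $J$ distinct switches before arrival. It takes time at least $(J-1)T_D\geq LT_D/(6\bar r)$.
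\end{IEEEproof}

\subsection{The optimal travel time}
\begin{theorem}\label{th:law}
Assume \eqref{eq:thin} and $L\geq18\bar r$. If $n=2$ or $r_d\leq\Lambda$, then
\begin{equation}
c\left(\frac LV+\sqrt{\frac La}\right)\leq t^\star(L)\leq C\left(\frac LV+\sqrt{\frac La}\right),
\end{equation}
with $V$ as in \eqref{eq:V}. If $n\geq3$ and $r_d>\Lambda$, the same holds with $\chi V$ in place of $V$ on the left.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:ctrl}, since $T=h/v\leq L/v$.

For the lower bound, $L\leq at_f^2/2$ gives the square root, and Lemma~\ref{lem:dwell} accounts for the second term in \eqref{eq:V}. If $r_d\leq\Lambda$, Lemma~\ref{lem:range} accounts for the first term.

If $r_d>\Lambda$, the first term equals $\Lambda\sqrt{a/D}$, and we apply Theorem~\ref{th:map} to an admissible translate of $Z^\star$. Such a translate exists. Among the shifts of norm at most $D/4$, those that make $0$ or $\eta$ unsafe lie in two balls of radius $r_m$.
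\end{IEEEproof}

\section{Case Studies}
We work out three scenarios analytically, all with $n=2$.

\subsection{Scenario 1: choosing the sensor and the dwell-time}
When the dwell-time is not the limiting factor, \eqref{eq:V} reads
\[
V=\begin{cases}
r_d\sqrt{a/r_m},&r_d\leq D,\\
\sqrt{ar_dD/r_m},&D\leq r_d\leq D^2/r_m,\\
\sqrt{aD^3}/r_m,&r_d\geq D^2/r_m .
\end{cases}
\]
The first line is the single-obstacle scaling of \cite{falanga}. The second exceeds the braking speed by a factor of order $\sqrt{D/r_m}$. The third does not depend on $r_d$, and by Theorem~\ref{th:map} a complete map does not raise its order.

In the setting $D=r_d$ of \cite{archila}, we obtain $V=r_d/\max\{T_D,\sqrt{r_m/a}\}$. Under \eqref{eq:thin}, a dwell-time up to $\sqrt{r_m/a}$ thus costs at most a constant factor. Beyond this value, the guaranteed speed decreases like $1/T_D$.

\subsection{Scenario 2: bounded turning radius}
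Fixed-wing vehicles are limited by the curvature of their path.

\begin{corollary}\label{cor:curv}
Let $D\geq Kr_m$. Every planar field admits an unbounded safe path with curvature at most $Cr_m^2/D^3$. The field $Z^\star$ admits no safe path of infinite length with curvature at most $cr_m^2/D^3$.
\end{corollary}
\begin{IEEEproof}
Take the parameters from the proof of Theorem~\ref{th:ctrl} with $r_d=\Lambda$, but let $p_k=kh$. As in Lemma~\ref{lem:select}, a viable pair $(z_0,z_1)$ exists, and the first selection rule can be continued from it forever. The resulting spline satisfies $T\dot g_1\geq h-2W\geq h/2$ and $T^2\|\ddot g\|\leq4W$. Its curvature is at most $16W/h^2\leq CD/\Lambda^2=Cr_m^2/D^3$.

Conversely, traverse a path with curvature at most $cr_m^2/D^3$ at twice the speed in \eqref{eq:limit}. For small $c$, the acceleration is at most $a$. By Theorem~\ref{th:map}, the path is not safe in $Z^\star$.
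\end{IEEEproof}

\subsection{Scenario 3: occlusion}
Suppose now that an obstacle $\zeta$ closer than $r_d$ is detected only if the segment from $\xi$ to $\zeta$ avoids the open security discs of all other obstacles. A deliberate zigzag then reveals the hidden ones.

\begin{corollary}\label{cor:los}
Assume \eqref{eq:thin}, $D\leq r_d\leq\Lambda$ and $L\geq r_d$. Let start and target be at least $D$ from all obstacles. With this sensor and dwell-time $T_D$, the UAV can fly safely and arrive by
\[
t_f\leq C\left(\frac{L\log(D/r_m)}V+\sqrt{\frac La}\right).
\]
\end{corollary}
\begin{IEEEproof}
Write $\Gamma=\log(D/r_m)$ and take
\begin{gather*}
h=c_1\min\{r_d,\Lambda/\Gamma\},\qquad m=\lceil K_4\Gamma(1+h/D)\rceil,\\
T=\max\{\sqrt{8W/a},\,T_D\}.
\end{gather*}
Choose first $K_4$ large, then $c_1$ small, and then $K$ large. Conditions \eqref{eq:T1}--\eqref{eq:T3} hold, and $v\geq cV/\Gamma$. We switch at every $t_k$, using all obstacles detected so far.

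For $1\leq k\leq N-1$, select $z_k$ from $G+(-1)^k(4W/5)e_2$, as Lemma~\ref{lem:count} permits. Delay $P$ by $5T$ and increase $N$ by five. Arcs $0,\dots,5$ and $N$ cannot be blocked, so Lemma~\ref{lem:select} still holds and steps $k\leq4$ need no detections. It remains to consider $k\geq5$ and an obstacle $\zeta$ with $|\zeta_2|\leq2W$ and $\zeta_1\in[x_k-2W,\ x_k+3h+2W]$. We show that it is detected during $[t_{k-3},t_k]$.

On this interval, $-3W\leq\zeta_1-g_1\leq6h+3W$, and $\zeta$ is within range. Any obstacle that hides $\zeta$ is relevant, so its abscissa differs from $\zeta_1$ by at least $D/2$. Hence $\zeta$ is detected if $\zeta_1-g_1\leq D/4$ at some instant.

Otherwise $D/4<\zeta_1-g_1\leq7h$ throughout, and the slope $\psi=(\zeta_2-g_2)/(\zeta_1-g_1)$ satisfies $|\psi|\leq12W/D\leq1/10$. Let $\Delta$ be the length of the interval of values of $\psi$, and let $\psi_0$ be one of them. Then $g_2$ is within $7h\Delta+W/10$ of the monotone function $\zeta_2-\psi_0(\zeta_1-p(t))$. At the midpoints of the three arcs, $g_2$ has alternating signs and modulus at least $W/5$. A monotone function cannot change sign twice, so $\Delta\geq W/(70h)$.

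At most $1+14h/D$ obstacles can hide $\zeta$. The $j$-th nearest of them has abscissa at most $\zeta_1-jD/2$, so it covers a set of slopes of measure at most $5r_m/(jD)$. Together they cover a measure of at most $C\Gamma r_m/D$. For large $K_4$, this is less than $W/(70h)$, and $\zeta$ is detected.
\end{IEEEproof}

\section{Conclusion}
Thin separated obstacles can be arranged so that they limit the speed of every forever collision-free trajectory with bounded acceleration. In the plane, a switched law that detects all obstacles within one mean free path attains this limit up to a constant on long flights. Formula \eqref{eq:V} gives the cost of a shorter detection radius or a longer dwell-time.

The constants in the proofs are large, so the results identify scaling laws and do not give flight-ready gains. Two gaps remain. We do not know whether the factor $\sqrt{\log(D/r_m)}$ in Theorem~\ref{th:map} is needed for $n\geq3$, nor whether occlusion must cost more than a constant factor.

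\end{document}
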